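# Local Entropy and the Minimax Risk of Convex Density Models, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The relation between the size of a statistical model and the precision with which it can be estimated has a long history, of which we recall only a few steps. Le Cam (1973) and Birgé (1983) bounded the Hellinger risk by a local metric dimension. Birgé (1986) and Yang & Barron (1999) studied when such bounds are sharp. Local entropy is now known to give the minimax quadratic risk, within constants, on convex sets of Gaussian means (Neykov 2022) and on convex sets of densities bounded away from zero and infinity (Shrotriya & Neykov 2022). These characterizations apply to a loss comparable to the distance that governs testing.

The $\mathbb L^2$ loss for unbounded densities is not of this kind. Birgé & Massart (1997) relate the term $D/n$ in the risk of their penalized projection estimators to Le Cam's dimension, but they need control of sup-norms. For instance, their approximation result for Besov spaces holds for $\alpha>1/p-1/2$, while the corresponding risk bounds require $\alpha>1/p$. Birgé (2014) showed that dimension alone cannot bound the $\mathbb L^2$ risk, and gave general upper bounds by truncation. Rates for unbounded Besov densities were then obtained by direct methods (Sart 2021). To our knowledge, no geometric quantity was known to determine the $\mathbb L^2$ rate on general convex models of unbounded densities.

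For convex models and other losses, the best understood case is that of a linear functional, whose risk is given by a Hellinger modulus of continuity (Donoho & Liu 1991). For norms, near-optimal estimators are known under special geometric assumptions (Juditsky & Nemirovski 2020). The general bounds of Chen et al. (2024) leave a gap equal to the logarithm of a covering number, which in nonparametric problems is typically a power of $n$.

Our purpose is to reduce this gap to a power of $\log n$, for every norm. The relevant quantity uses two distances: one covers Hellinger balls of squared radius $D/n$ by $2^{D-1}$ sets that are small *for the loss*. Let $\varepsilon_*$ be the smallest diameter that suffices for all such balls and all dyadic $D$.

- On every convex set of densities and for every seminorm, the minimax error is at most a constant times $\varepsilon_*\log^2(2n)$. No other assumption is needed.
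- If the set is also bounded in $\mathbb L^q(\mu)$ for some $q>1$ and a probability $\mu$, the error is at least a constant times $\varepsilon_*/\log(2n)$.

The logarithmic factors are smaller for Hilbert norms, and examples show that they cannot be removed on either side. A multiscale form of the upper bound often avoids them. It shows, for instance, that on a probability space a convex set of densities which is bounded in $\mathbb L^q$, with $\mathbb L^q$ entropy numbers $O(D^{-\alpha})$ and $q>2+2\alpha$, has quadratic $\mathbb L^2$ risk $O(n^{-2\alpha/(2\alpha+1)})$.

Our estimators come from the minimax theorem. They depend on the model and are not explicit algorithms.

## 2 The framework

### 2.1 The model and the risk

We observe $n\ge1$ independent variables $X_1,\dots,X_n$ with common density $s$ with respect to a $\sigma$-finite measure $\mu$. The density belongs to a known set $S$. The loss is given by a seminorm $\|\cdot\|$ on a linear space containing $S$, and
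$$r_n^2=r_n^2(S)=\inf_{\hat s}\sup_{s\in S}\mathbb E_s\|\hat s-s\|^2 .$$
We call the seminorm *Hilbertian* if it comes from a positive semidefinite inner product. The setting includes the $\mathbb L^p$ norms $\|\cdot\|_p$, Sobolev norms, and norms of the mixing distribution in an identifiable mixture.

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $h^2(s,t)=\int(\sqrt s-\sqrt t)^2d\mu$. Both are jointly convex, and $h^2\le 2\wedge\mathrm{KL}$. Shannon entropy and mutual information, in nats, are $H$ and $I$. The letter $\kappa$ denotes universal constants, while $C$ and $c$ may depend on fixed parameters. All may change from line to line.

### 2.2 Local entropy with two distances

For a set $A$ and an integer $D\ge1$, let $e_D(A)$ be the infimum of the numbers $\varepsilon$ such that $A$ is covered by $2^{D-1}$ sets of $\|\cdot\|$-diameter at most $\varepsilon$. Put $\mathcal B(t,\rho)=\{s:h^2(s,t)\le\rho\}$ and $J=\lceil\log_2(2n)\rceil$. Define
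$$\varepsilon_j=\varepsilon_j(S)=\sup_{t\in S}\,e_{2^j}\big(S\cap\mathcal B(t,2^j/n)\big)\quad(0\le j\le J),\qquad \varepsilon_*=\max_j\varepsilon_j. \tag{1}$$

The number $\varepsilon_0$ is a Hellinger modulus of continuity. At the other end, $2^J/n\ge2$, so $\varepsilon_J=e_{2^J}(S)$ is a global entropy number.

## 3 An overview for the $\mathbb L^2$ loss

### 3.1 The risk of a convex model

The following is a special case of Theorems 1 and 2.

**Proposition 1** *Let $\mu$ be a probability, and let $S$ be any convex set of densities with $\|s\|_2\le M$. For the $\mathbb L^2$ norm,*
$$\frac{\varepsilon_*^2}{\kappa\log(2nM)}\ \le\ r_n^2\ \le\ \kappa\,\varepsilon_*^2\log^2(2n).$$

With $M$ bounded and $S$ depending on $n$, the ratio $r_n^2/\varepsilon_*^2$ can be of order $\log n$ (Example 2) or $1/\log n$ (Example 3). We do not know whether the order $\log^2n$ occurs. Without convexity the ratio can be of order $n$ or larger (Example 4).

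### 3.2 Idea of the proof

Draw a density $\sigma$ from a prior, a sample from $\sigma$, and a second density $\sigma'$ from the posterior. It suffices to bound $\|\sigma-\sigma'\|$.

Suppose that a summary $V$ of the pair has entropy of order $D$. Then $V$ carries little information about a typical new observation. After conditioning on some of the observations, the conditional means of $\sigma$ and $\sigma'$ given $V$ therefore lie close, in Hellinger distance, to a common centre. By convexity they belong to $S$. Definition (1) now replaces $V$ by a summary whose entropy bound is half as large.

We repeat this until the entropy is bounded, and then use the modulus $\varepsilon_0$. Throughout, we follow the norm of the conditional mean of $\sigma-\sigma'$. Conditioning on more observations can only increase its mean square, so the errors of successive summaries add up rather than multiply.

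Several ingredients are borrowed. The multiscale scheme is in the spirit of Dudley (1967), and Asadi, Abbe & Verdú (2018) combined chaining with mutual information. Bounding predictive errors by the chain rule follows Yang & Barron (1999). Bounding selection bias by information follows Russo & Zou (2016). The symmetry between $\sigma$ and $\sigma'$ is the Nishimori identity; see Krzakala, Xu & Zdeborová (2016).

## 4 The theorems

### 4.1 Upper bounds

**Theorem 1** *For every convex set of densities and every seminorm,*
$$r_n\le\kappa\Big(\sum_{j=0}^J\sqrt{\varepsilon_j}\Big)^2\le\kappa(J+1)^2\varepsilon_*. \tag{2}$$
*If the seminorm is Hilbertian, then also*
$$r_n^2\le\kappa(J+1)\sum_{j=0}^J\varepsilon_j^2\le\kappa(J+1)^2\varepsilon_*^2. \tag{3}$$

When the $\varepsilon_j$ decrease geometrically on both sides of their maximum, (2) contains no logarithmic factor.

### 4.2 Lower bounds

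**Theorem 2** *Let $S$ be convex and assume one of the following.*

(a) *Some $s_0\in S$ satisfies $s\le Bs_0$ for all $s\in S$. In this case put $\Lambda=2+\log(1+B)$.*

(b) *The measure $\mu$ is a probability and $\|s\|_q\le M$ on $S$, for some $q\in(1,\infty)$. In this case put $\Lambda=C(q)\log(2nM)$, with $C(q)$ sufficiently large.*

*Then $r_n\ge\varepsilon_*/(\kappa\Lambda)$ for every seminorm, and $r_n^2\ge\varepsilon_*^2/(\kappa\Lambda)$ for every Hilbertian seminorm.*

### 4.3 Nearly symmetric models

**Theorem 3** *Let $S$ be convex. Assume that there are $s_0\in S$ and $A\ge1$ such that $s_0+(s_0-s)/A\in S$ for all $s\in S$. Then, for every seminorm,*
$$c(A)\,\varepsilon_*\le r_n\le\kappa A\sum_{j=0}^J\varepsilon_j .$$
*If the seminorm is Hilbertian, then $r_n^2\le\kappa A^2\sum_j\varepsilon_j^2$.*

On a probability space, the assumption holds for the densities $s\le B$ such that $s-1$ lies in a given symmetric convex set, with $B\ge2$ and $A=B-1$. For fixed $A$, the ratio $r_n/\varepsilon_*$ is thus $O(\log n)$ in general and $O(\sqrt{\log n})$ in the Hilbertian case. Both orders are attained in Example 2.

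### 4.4 A family of convex models

**Theorem 4** *Let $S=\bigcup_{m\in\mathcal M}S_m$ be a finite union of convex sets of densities. Put*
$$x=1+\log|\mathcal M|,\qquad \omega^2=\sup_{s,t\in S}\frac{\|s-t\|^2}{1\vee\big(nh^2(s,t)/x\big)}.$$
*Then, for every seminorm,*
$$r_n(S)\le\kappa\Big(\sum_{j=0}^J\max_m\sqrt{\varepsilon_j(S_m)}\Big)^2+\kappa\,\omega .$$

The last term pays for not knowing the model. For the $\mathbb L^2$ norm and densities bounded by $B$, one has $\omega^2\le4Bx/n$, which is the usual size of a model selection penalty. Terms of this type appear for linear functionals in Cai & Low (2004).

## 5 Examples

### 5.1 Unbounded densities with a given entropy

**Example 1** Let $\mu$ be a probability, $2<q<\infty$, $\alpha>0$ and $\ell\ge1$. Let $S$ be a convex set of densities with $\|s\|_q\le M$. Assume that its entropy numbers *in $\mathbb L^q$* are at most $M(\ell/D)^\alpha$ for all $D$. Put
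$$\theta=\frac{q-2}{q-1},\qquad\gamma=\theta\wedge\frac{2\alpha}{2\alpha+1}.$$

**Proposition 2** *Under these assumptions, for the $\mathbb L^2$ norm and $q\ne2+2\alpha$,*
$$r_n^2\le C(q,\alpha,M)\,(\ell/n)^\gamma.$$
*For $q=2+2\alpha$ the bound holds with an additional factor $\log^2(2n)$.*

*Proof:* Let $s,t\in S$ and $z>0$. Split the integral according to whether $s\vee t\le z$, and use Hölder's inequality on the second part. This gives
$$\|s-t\|_2^2\le4z\,h^2(s,t)+z^{2-q}(2M)^{q-2}\|s-t\|_q^2 .$$
Optimizing in $z$ yields $\|s-t\|_2^2\le Ch^{2\theta}(s,t)\|s-t\|_q^{2(1-\theta)}$.

Intersect an $\mathbb L^q$ covering of $S$ with a Hellinger ball. Using also $\|\cdot\|_2\le\|\cdot\|_q$, we get for $D=2^j$
$$\varepsilon_j^2\le C\min\Big\{(\ell/D)^{2\alpha},\ (D/n)^\theta\,(1\wedge\ell/D)^{2\alpha(1-\theta)}\Big\}.$$
For $D\ge\ell$, the exponent of $D$ in the second expression is $(q-2-2\alpha)/(q-1)$.

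If $q<2+2\alpha$, the second expression peaks at $D=\ell$, with value $(\ell/n)^\theta$. If $q>2+2\alpha$, it is at most $(D/n)^\theta(\ell/D)^{2\alpha(1-\theta)}$. This increasing power of $D$ meets the first expression at the value $(\ell/n)^{2\alpha/(2\alpha+1)}$. In both cases the bounds decrease geometrically in $j$ away from their peak, and (2) applies. If $q=2+2\alpha$, then $\varepsilon_*^2\le C(\ell/n)^\theta$ and we use (3). □

The exponent $\gamma$ cannot be improved under these assumptions. Take $\ell=1$ and $M$ large enough. Hölder balls on $[0,1]$ have risk of order $n^{-2\alpha/(2\alpha+1)}$. For the other exponent, take the segment joining $1$ to $1+(\mathbb 1_E/|E|-1)/(4n)$, where $|E|=n^{-q/(q-1)}$. Its endpoints are within $1/(4n)$ in total variation, and their squared $\mathbb L^2$ distance is of order $n^{-\theta}$.

For comparison, a truncation bound of the type used by Birgé (2014) has the form
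$$D^{-2\alpha}+\inf_z\Big\{zD/n+\int(s-z)_+^2\,d\mu\Big\}.$$
Under our assumptions it gives the exponent $2\alpha\theta/(2\alpha+\theta)$, which is strictly smaller than $\gamma$.

Here are two applications.

- *Mixtures.* Let $S$ be the convex hull of $K\ge2$ densities whose $\mathbb L^q$ norms are bounded by a fixed constant. Maurey's bound (see Carl 1985) gives $\mathbb L^q$ entropy numbers $O(\sqrt{\log K/D})$. The risk is therefore $O(\sqrt{\log K/n})$ for $q>3$, and $O((\log K/n)^\theta)$ for $2<q<3$.
- *Besov balls.* A ball of $B_{\alpha,p,\infty}([0,1])$, $1\le p\le2$, is bounded in $\mathbb L^q$ with entropy numbers $O(D^{-\alpha})$ whenever $\alpha>1/p-1/q$ (Edmunds & Triebel 1996). Its densities can thus be estimated with risk $O(n^{-2\alpha/(2\alpha+1)})$ when $1/p-\alpha<1/(2\alpha+2)$. These classes were treated by Sart (2021); here the rate follows from convexity, integrability and entropy alone.

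### 5.2 Logarithmic factors are needed

From now on in this section, $\mu$ is Lebesgue measure on $[0,1]$ and $n$ is large. The classes below are bounded in $\mathbb L^2$ uniformly in $n$.

**Example 2** Let $K=\lfloor\sqrt n\rfloor$ and $z_i=K/i$ for $i\le K$. Choose disjoint intervals $E_i^+,E_i^-$ of length $1/(nz_i)$. Let $s_0$ be the density equal to $z_i$ on $E_i^\pm$ and constant elsewhere. Let $S$ consist of the densities
$$s_a=s_0+\sum_i a_iz_i\big(\mathbb 1_{E_i^+}-\mathbb 1_{E_i^-}\big),\qquad a\in[-1/2,1/2]^K .$$
Theorem 3 applies with $A=1$, and
$$\|s_a-s_b\|_2^2=\frac{2K}n\sum_i\frac{(a_i-b_i)^2}i,\qquad h^2(s_a,s_b)\ge\frac1{3n}\sum_i(a_i-b_i)^2 .$$
A Hellinger ball of squared radius $D/n$ thus corresponds to a subset of a Euclidean ball of radius $\sqrt{3D}$.

The diagonal operators $(i^{-1/2}):\ell_2\to\ell_2$ and $(i^{-1}):\ell_2\to\ell_1$ have entropy numbers $O(D^{-1/2})$ (Carl 1981). The first fact gives $\varepsilon_*^2\le\kappa K/n$. Adjacent vertices of the cube satisfy $h^2\le1/n$, so Assouad's lemma gives $r_n^2\ge c(K/n)\log K$. Hence $r_n^2\ge c\,\varepsilon_*^2\log n$.

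For the weighted $\mathbb L^1$ seminorm with $\|s_a-s_b\|=\sum_i|a_i-b_i|/i$, the same arguments give $\varepsilon_*\le\kappa$ and $r_n\ge c\log n$.

**Example 3** Divide $[0,1]$ into $K=\lceil n^{3/2}\rceil$ equal cells $E_i$. Let $D$ be the largest power of two with $2^{D-1}<K$, and put $p=D/(2n)$. Take
$$S=\Big\{1-p+K\sum_ia_i\mathbb 1_{E_i}:\ a_i\ge0,\ \sum_ia_i=p\Big\}.$$
Any two elements satisfy $h^2\le2p=D/n$. The $K$ extreme points are at mutual $\mathbb L^2$ distance $p\sqrt{2K}$. Therefore $\varepsilon_*^2\ge KD^2/(2n^2)$.

Write the count in $E_i$ as $Y_i+Y_i'$, where $Y_i\sim\mathrm{Bin}(n,a_i)$ and $Y_i'$ comes from the uniform component. Estimate $na_i$ by $(Y_i+Y'_i-3)_+$. The error is at most
$$|Y_i-na_i|+(Y_i\wedge3)+(Y_i'-3)_+.$$
The second moment of the last term is bounded by the fourth factorial moment of $Y_i'$. The mean squared error is thus at most $12na_i+3(n/K)^4$. Summing over $i$ gives $r_n^2\le9KD/n^2\le\kappa\,\varepsilon_*^2/\log n$.

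### 5.3 Convexity is needed

**Example 4** Divide $[0,1]$ into $n^3$ equal cells. For a sign vector $\zeta$, let $g_\zeta$ equal $\zeta_i$ and $-\zeta_i$ on the two halves of cell $i$. Put $\delta=10/\sqrt n$. Let $S$ consist of $1$ and all the densities
$$s_\zeta=(1-n^{-2})(1+\delta g_\zeta)+n^2\,\mathbb 1_{[0,n^{-4}]}.$$
The $s_\zeta$ form a set of $\mathbb L^2$ diameter at most $2\delta$, and $h(s_\zeta,1)>2/\sqrt n$. Hence $\varepsilon_*\le20/\sqrt n$.

If $\zeta$ is uniform, the law of the sample is within $2/n$ in total variation of the uniform law. Indeed, the two laws can be coupled unless the spike is sampled or two observations share a cell. Since $\|s_\zeta-1\|_2\ge1/2$, we have $r_n\ge c$.

## 6 Proofs

### 6.1 Reduction to finite priors

Let $\pi$ be a prior with finite support in $S$, and let $N\ge0$. Draw $\sigma\sim\pi$, then $X_1,\dots,X_N$ independently from $\sigma$. Draw $\sigma'$ from the posterior, conditionally independently of $\sigma$. Write $X^u=(X_1,\dots,X_u)$. The pairs $(\sigma,X^N)$ and $(\sigma',X^N)$ have the same law. Define
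$$b_N(\pi)=\mathbb E\|\sigma-\sigma'\|^2,\qquad\beta_N^2=\sup_\pi b_N(\pi).$$

**Lemma 1** *If $S$ is a finite union of sets $S_m$, then $\beta_n/2\le r_n\le\beta_n+\max_m\varepsilon_J(S_m)$.*

*Proof:* The first inequality follows by inserting any estimator between $\sigma$ and $\sigma'$.

For the second, let $\eta>\max_m\varepsilon_J(S_m)$. There is a finite set $T\subset S$ within distance $\eta$ of every point of $S$. Randomized estimators with values in $T$ form a convex, weak-star compact subset of $\mathbb L^\infty(\mu^{\otimes n})^T$. On this set the risk at each $s$ is affine and continuous. By the minimax theorem (Fan 1953), their minimax risk equals the supremum of their Bayes risks over finitely supported priors.

Choosing a point of $T$ nearest to $\sigma'$ has Bayes risk at most $(\beta_n+\eta)^2$. Finally, averaging out the randomization does not increase a convex loss. □

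**Lemma 2** *If $S$ is convex and the seminorm is Hilbertian, then for $k\ge0$ and $N\ge1$,*
$$\beta_k^2\le2\lceil2N/(k+1)\rceil\,\beta_N^2 .$$

*Proof:* Here $b_k(\pi)$ is twice the mean posterior variance, which can only decrease with additional information.

Let $K=\lceil2N/(k+1)\rceil$, and take as prior the law of the average of $K$ independent draws from $\pi$. Generate each observation by first choosing one of the $K$ components uniformly, and reveal these choices. The components are then independent under the posterior. Each receives a number of observations distributed as $Y\sim\mathrm{Bin}(N,1/K)$. Therefore
$$\beta_N^2\ge K^{-1}\mathbb E\,b_Y(\pi)\ge K^{-1}\mathbb P(Y\le k)\,b_k(\pi)\ge b_k(\pi)/(2K),$$
where the last step is Markov's inequality. □

### 6.2 Consequences of convexity

**Lemma 3** *Let $S$ be convex.*

(i) *For every density $t$, every $\lambda\ge1$ and $0\le l\le J$,*
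$$e_{2^l}\big(S\cap\mathcal B(t,\lambda2^l/n)\big)\le4\lambda\varepsilon_l .$$

(ii) *For $s,t\in S$, one has $\|s-t\|^2\le\varepsilon_0^2\,\big(1\vee nh^2(s,t)\big)$.*

*Proof:* (i) If the set contains a point $t'$, it is contained in $\mathcal B(t',4\lambda2^l/n)$. By convexity of $h^2$, the map $s\mapsto t'+(s-t')/(4\lambda)$ sends it into $S\cap\mathcal B(t',2^l/n)$.

(ii) Put $u=(s+t)/2$ and $u_\pm=u\pm a(s-t)/2$, where $a^{-2}=1\vee nh^2(s,t)$. These densities belong to $S$, and
$$h^2(u_\pm,u)\le\int\frac{(u_\pm-u)^2}{u}\,d\mu\le a^2h^2(s,t)\le\frac1n .$$
Hence $a\|s-t\|=\|u_+-u_-\|\le\varepsilon_0$. □

For positive numbers $\eta_0,\dots,\eta_J$, put $\bar\eta_j=\max_{j\le l\le J}2^{-(l-j)/2}\eta_l$. Summing geometric series gives
$$\sum_j\bar\eta_j^{\,p}\le7\sum_j\eta_j^{\,p}\qquad\text{for }p=1/2,\ 1,\ 2. \tag{4}$$

**Lemma 4** *Let $S',S''$ be convex, with $\varepsilon_l(S')\vee\varepsilon_l(S'')\le\eta_l$ for all $l$. Let $(P,P')$ be a random pair taking finitely many values in $S'\times S''$. Fix a density $t$, a number $\lambda\ge1$ and $0\le j\le J$. Put*
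$$\Delta=P-P',\qquad Z=h^2(P,t)\vee h^2(P',t),\qquad a=1+\frac{2n\,\mathbb EZ}{\lambda2^j}.$$
*There is a function $W$ of $(P,P')$ such that*
$$H(W)\le2^{j+1}a,\qquad\mathbb E\big\|\Delta-\mathbb E[\Delta\mid W]\big\|^2\le64\,a\,\lambda^2\bar\eta_j^2 .$$

*Proof:* Let $L$ be the least integer $l\ge j$ with $Z\le\lambda2^l/n$. Since $Z\le2$, we have $L\le J$. Moreover $2^L\le2^j+2nZ/\lambda$, so $\mathbb E\,2^L\le2^ja$.

By Lemma 3(i), the values of $P$ on $\{L=l\}$ can be divided into at most $2^{2^l-1}$ cells of diameter at most $4\lambda\eta_l$. The infimum defining the entropy number is attained because there are finitely many values. The same holds for $P'$. Let $W$ record $L$ and the two cells.

Give each value of $W$ at level $l$ the weight $2^{-l-1}4^{1-2^l}$. These weights sum to at most one. Consequently
$$H(W)\le(\log2)\,\mathbb E\big[2^{L+1}+L-1\big]\le2\,\mathbb E\,2^L\le2^{j+1}a .$$
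Two values of $\Delta$ with the same $W$ differ by at most $8\lambda\eta_L\le8\lambda2^{(L-j)/2}\bar\eta_j$. This also bounds $\|\Delta-\mathbb E[\Delta\mid W]\|$, and the second assertion follows. □

### 6.3 An information inequality

We use the variables $\sigma,\sigma',X^N$ of Section 6.1. For a variable $V$ with finitely many values, put
$$P_v=\mathbb E[\sigma\mid V,X^v],\qquad P_v'=\mathbb E[\sigma'\mid V,X^v],\qquad t_v=\mathbb E[\sigma\mid X^v],$$
and $Z_v=h^2(P_v,t_v)\vee h^2(P_v',t_v)$.

**Lemma 5** (i) *Assume that $H(V\mid X^u)\le G$, where $G\ge1$. If $\tau>0$ and $u+\tau\le N$, there is a deterministic integer $v\in[u,u+\tau]$ such that $\mathbb EZ_v\le16G/\tau$.*

(ii) *If $N\ge1$, then $\mathbb E\,h^2(P_0,P_0')\le4H(V)/N$.*

*Proof:* (i) If $\tau<1$, take $v=u$ and use $Z_u\le2$. Otherwise put $k=\lfloor\tau\rfloor\ge\tau/2$. For $u\le v<u+k$, let $Q_v$ be the conditional density of $X_{v+1}$ given $(V,X^v)$.

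The conditional density of $X_{v+1}$ given $X^v$ is $t_v$. Thus
$$\mathbb E\,\mathrm{KL}(Q_v,t_v)=I(V;X_{v+1}\mid X^v).$$
Its conditional density given $(\sigma,X^v)$ is $\sigma$. Apply joint convexity of $\mathrm{KL}$, averaging over $\sigma$ given $(V,X^v)$. This yields
$$\mathbb E\,\mathrm{KL}(Q_v,P_v)\le I(V;X_{v+1}\mid\sigma,X^v).$$
Given $\sigma'$, the observations are also independent with density $\sigma'$. So in the same way
$$\mathbb E\,\mathrm{KL}(Q_v,P_v')\le I(V;X_{v+1}\mid\sigma',X^v).$$

By the chain rule, each of the three right-hand sides has sum over $v$ at most $G$. Using $h^2\le\mathrm{KL}$ and the triangle inequality through $Q_v$, we obtain
$$\sum_v\mathbb E\,h^2(P_v,t_v)\le4G,\qquad\sum_v\mathbb E\,h^2(P'_v,t_v)\le4G.$$
Some $v$ therefore satisfies $\mathbb EZ_v\le8G/k$.

(ii) Let $Q^i$ be the conditional density of $X_i$ given $V$. Joint convexity, and the independence of the observations given $\sigma$, imply
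$$\sum_{i=1}^N\mathbb E\,\mathrm{KL}(Q^i,P_0)\le\sum_{i=1}^NI(V;X_i\mid\sigma)\le I(V;X^N\mid\sigma)\le H(V).$$
The same holds for $P_0'$. Apply the triangle inequality through $Q^i$ and average over $i$. □

### 6.4 Proof of Theorems 1 and 4

**Proposition 3** *In the setting of Theorem 4, let $\eta_j\ge\max_m\varepsilon_j(S_m)$ be positive and finite. Let $w_0,\dots,w_J\in(0,1]$ and $N\ge n(1/2+\sum_jw_j)$. Then*
$$\beta_N\le\kappa\Big(\omega+\sum_j\bar\eta_j/w_j\Big).$$
*In the Hilbertian case, $\beta_N^2\le\kappa\big(\omega^2+\sum_j\bar\eta_j^2/w_j^2\big)$.*

*Proof:* Fix a prior $\pi$ with finite support $F$. Assign to each point of $F$ a model containing it, and let $\xi$ be the pair of indices assigned to $(\sigma,\sigma')$.

We consider pairs $(u,V)$ in which $V$ is a finitely valued function of $(\sigma,\sigma',X^u)$ that determines $\xi$. For such a $V$, the conditional means $P_v$ and $P_v'$ belong to the two convex models indicated by $\xi$. Define
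$$\Phi(u,V)=\Big(\mathbb E\big\|\mathbb E[\sigma-\sigma'\mid V,X^u]\big\|^2\Big)^{1/2}.$$
By Jensen's inequality,
$$\Phi(u,V)\le\Phi(v,V)\qquad\text{for }v\ge u. \tag{5}$$

Start with $u_{J+1}=0$ and $V_{J+1}=(\sigma,\sigma')$, so that $\Phi^2(u_{J+1},V_{J+1})=b_N(\pi)$. Put $j_0=J\wedge\lceil\log_2x\rceil$ and $\lambda_j=256/w_j$. For $j=J,J-1,\dots,j_0$ we construct $(u_j,V_j)$ such that
$$u_j\le n\sum_{i\ge j}w_i,\qquad H(V_j\mid X^{u_j})\le2\log|\mathcal M|+6\cdot2^j, \tag{6}$$
$$\Phi(u_{j+1},V_{j+1})\le\Phi(u_j,V_j)+14\lambda_j\bar\eta_j. \tag{7}$$

*Choice of $u_j$.* Form the variables $Z_v$ with $V=V_{j+1}$. We choose $u_j\in[u_{j+1},u_{j+1}+nw_j]$ so that
$$\mathbb EZ_{u_j}\le\lambda_j2^j/n. \tag{8}$$
For $j=J$, take $u_J=0$ and use $Z_0\le2\le2^J/n$. For $j_0\le j<J$ we have $x\le2^j$. Then (6) at level $j+1$ bounds the conditional entropy by $G=16\cdot2^j$. Lemma 5(i) with $\tau=nw_j$ gives (8).

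*Choice of $V_j$.* Conditionally on $(X^{u_j},\xi)$, apply Lemma 4 to $(P_{u_j},P'_{u_j})$, with centre $t_{u_j}$ and $\lambda=\lambda_j$. Let $V_j=(\xi,W)$.

This choice can be made measurably. It amounts to choosing a partition of $F\times F$, of which there are finitely many. The conditions on it are measurable in the data, so we may take the first partition that satisfies them.

The number $a$ in Lemma 4 is now random, and (8) gives $\mathbb Ea\le3$. Both conclusions of that lemma are linear in $a$. Averaging the first gives (6). With $\Delta=P_{u_j}-P'_{u_j}$, averaging the second gives
$$\mathbb E\big\|\Delta-\mathbb E[\Delta\mid V_j,X^{u_j}]\big\|^2\le192\,\lambda_j^2\bar\eta_j^2 .$$
Since $V_j$ is a function of $(V_{j+1},X^{u_j})$,
$$\mathbb E[\Delta\mid V_j,X^{u_j}]=\mathbb E[\sigma-\sigma'\mid V_j,X^{u_j}].$$
Inequality (7) now follows from (5) and Minkowski's inequality. In the Hilbertian case, Pythagoras' identity gives instead
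$$\Phi^2(u_{j+1},V_{j+1})\le\Phi^2(u_j,V_j)+192\,\lambda_j^2\bar\eta_j^2. \tag{9}$$

*Last step.* Since $2^{j_0}\le2x$, the conditional entropy of $V_{j_0}$ is at most $14x$. Apply Lemma 5(i) with $\tau=n/2$. For some $v\ge u_{j_0}$,
$$\mathbb E\,h^2(P_v,P_v')\le4\,\mathbb EZ_v\le1792\,x/n .$$
Both conditional means belong to $S$. By (5) and the definition of $\omega$,
$$\Phi^2(u_{j_0},V_{j_0})\le\mathbb E\|P_v-P_v'\|^2\le1793\,\omega^2 .$$
Sum (7), or (9), over $j$ and take the supremum over $\pi$. □

To prove Theorem 4, we may assume that its right-hand side is finite. Apply Proposition 3 with
$$N=n,\qquad w_j=\frac{\sqrt{\bar\eta_j}}{2\sum_i\sqrt{\bar\eta_i}}.$$
Then use (4) and Lemma 1, and let $\eta_j$ decrease to $\max_m\varepsilon_j(S_m)$.

For a single convex model, $x=1$, and $\omega\le\varepsilon_0$ by Lemma 3(ii). This proves (2).

For (3), take $w_j=1$ and $N=n(J+2)$. Proposition 3 and (4) give $\beta_N^2\le\kappa\sum_j\varepsilon_j^2$. Lemma 2 gives $\beta_n^2\le4(J+2)\beta_N^2$, and Lemma 1 concludes the proof. □

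### 6.5 Proof of Theorem 2

In case (b), fix any $s_0\in S$. We first show that, in both cases, each $t\in S$ admits a density $t^*$ such that
$$\mathrm{KL}\Big(\frac{s+s_0}2,\,t^*\Big)\le\Lambda\Big(h^2(s,t)+\frac1n\Big)\qquad\text{for all }s\in S. \tag{10}$$
We use the elementary inequality (compare Birgé & Massart 1998)
$$y\log y-y+1\le(2+\log_+y)(\sqrt y-1)^2,\qquad y\ge0 .$$

In case (a), take $t^*=(t+s_0)/2$. The likelihood ratio is at most $1+B$, and (10) follows.

In case (b), put $t'=(1-1/n)t+1/n$. Then $s/t'\le ns$ and $h^2(s,t')\le h^2(s,t)+2/n$. For $z\ge1$,
$$\mathrm{KL}(s,t')\le(2+\log(nz))\,h^2(s,t')+\int s\log_+(s/z)\,d\mu .$$
The last integral is at most $M^qz^{1-q}/(q-1)$. Choose $z=(nM^q)^{1/(q-1)}$ and $t^*=(t'+s_0)/2$. Joint convexity gives (10).

Now fix $j$, put $D=2^j$, and let $0<\varepsilon<\varepsilon_j$. A greedy packing shows that some set $S\cap\mathcal B(t,D/n)$, with $t\in S$, contains $K=2^{D-1}+1$ points $s_1,\dots,s_K$ at mutual distances greater than $\varepsilon/2$. Note that $\log K\ge D/2$.

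For $0<\lambda\le1$, put $f_i=s_0+\lambda(s_i-s_0)/2\in S$. These points are $\lambda\varepsilon/4$-separated. By (10) and joint convexity,
$$\mathrm{KL}\big(f_i,(1-\lambda)s_0+\lambda t^*\big)\le2\lambda\Lambda D/n .$$

Take the uniform prior on the $f_i$ and $k$ observations, where $k\lambda\Lambda/n\le1/25$. Let $p=\mathbb P(\sigma=\sigma')$. Fano's inequality, in its data processing form, bounds the divergence between the Bernoulli laws of means $p$ and $1/K$ by $2D/25$. If $p\ge3/4$, that divergence is at least $(\log K)/6\ge D/12$, a contradiction. Hence $p<3/4$, and
$$\beta_k\ge\lambda\varepsilon/8 .$$

For a general seminorm, take $k=n$ and $\lambda=1/(25\Lambda)$. For a Hilbertian seminorm, take $\lambda=1$ and $k=\lfloor n/(25\Lambda)\rfloor$; Lemma 2 then gives $\beta_k^2\le2\lceil50\Lambda\rceil\beta_n^2$. Both assertions follow from $r_n\ge\beta_n/2$. □

### 6.6 Proof of Theorem 3

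The reflected density is nonnegative, so $s\le(1+A)s_0$ on $S$. The lower bound therefore follows from Theorem 2(a).

For $s,t\in S$, define
$$U(s,t)=s_0+\frac{s-t}{1+A}.$$
This is a convex combination of $s$ and $s_0+(s_0-t)/A$, so it belongs to $S$. Moreover,
$$h^2\big(U(s,t),s_0\big)\le\frac1{(1+A)^2}\int_{s_0>0}\frac{(s-t)^2}{s_0}\,d\mu\le2h^2(s,t). \tag{11}$$
The centre $s_0$ can thus be used at every step, without conditioning on observations.

Take $N=n$, a finite prior $\pi$ and positive finite numbers $\eta_j\ge\varepsilon_j$. Start with $V_{J+1}=(\sigma,\sigma')$. We construct $V_J,\dots,V_0$ with $H(V_j)\le6\cdot2^j$.

Given $V_{j+1}$, let $P,P'$ be the conditional means of $\sigma,\sigma'$. Then
$$\mathbb E\,h^2\big(U(P,P'),s_0\big)\le96\cdot2^j/n .$$
For $j=J$ this follows from $h^2\le2$. For $j<J$ it follows from (11) and Lemma 5(ii).

Apply Lemma 4 to the pair $(U(P,P'),s_0)$, with $t=s_0$ and $\lambda=96$, and put $V_j=W$. Here $a\le3$, so the entropy bound holds. Since $P-P'=(1+A)(U(P,P')-s_0)$,
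$$\Phi(0,V_{j+1})\le\Phi(0,V_j)+\kappa A\bar\eta_j .$$
In the Hilbertian case, the same inequality holds with each of the three terms squared.

Finally, Lemmas 3(ii) and 5(ii) give $\Phi^2(0,V_0)\le25\varepsilon_0^2$. Sum over $j$, use (4) and Lemma 1, and let $\eta_j$ decrease to $\varepsilon_j$. □

## 7 References

Asadi, A., Abbe, E. & Verdú, S. (2018), 'Chaining mutual information and tightening generalization bounds', *Advances in Neural Information Processing Systems* **31**.

Birgé, L. (1983), 'Approximation dans les espaces métriques et théorie de l'estimation', *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **65**, 181–237.

Birgé, L. (1986), 'On estimating a density using Hellinger distance and some other strange facts', *Probability Theory and Related Fields* **71**, 271–291.

Birgé, L. (2014), 'Model selection for density estimation with $\mathbb L_2$-loss', *Probability Theory and Related Fields* **158**, 533–574.

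Birgé, L. & Massart, P. (1997), From model selection to adaptive estimation, *in* 'Festschrift for Lucien Le Cam', Springer, New York, pp. 55–87.

Birgé, L. & Massart, P. (1998), 'Minimum contrast estimators on sieves: exponential bounds and rates of convergence', *Bernoulli* **4**, 329–375.

Cai, T. T. & Low, M. G. (2004), 'Minimax estimation of linear functionals over nonconvex parameter spaces', *Annals of Statistics* **32**, 552–576.

Carl, B. (1981), 'Entropy numbers of diagonal operators with an application to eigenvalue problems', *Journal of Approximation Theory* **32**, 135–150.

Carl, B. (1985), 'Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces', *Annales de l'Institut Fourier* **35**, 79–118.

Chen, F., Foster, D. J., Han, Y., Qian, J., Rakhlin, A. & Xu, Y. (2024), 'Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability', *Advances in Neural Information Processing Systems* **37**.

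Donoho, D. L. & Liu, R. C. (1991), 'Geometrizing rates of convergence, II', *Annals of Statistics* **19**, 633–667.

Dudley, R. M. (1967), 'The sizes of compact subsets of Hilbert space and continuity of Gaussian processes', *Journal of Functional Analysis* **1**, 290–330.

Edmunds, D. E. & Triebel, H. (1996), *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press.

Fan, K. (1953), 'Minimax theorems', *Proceedings of the National Academy of Sciences* **39**, 42–47.

Juditsky, A. & Nemirovski, A. (2020), *Statistical Inference via Convex Optimization*, Princeton University Press.

Krzakala, F., Xu, J. & Zdeborová, L. (2016), Mutual information in rank-one matrix estimation, arXiv:1603.08447.

Le Cam, L. (1973), 'Convergence of estimates under dimensionality restrictions', *Annals of Statistics* **1**, 38–53.

Neykov, M. (2022), On the minimax rate of the Gaussian sequence model under bounded convex constraints, arXiv:2201.07329.

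Russo, D. & Zou, J. (2016), Controlling bias in adaptive data analysis using information theory, *in* 'Proceedings of AISTATS 2016'.

Sart, M. (2021), 'Minimax bounds for Besov classes in density estimation', *Electronic Journal of Statistics* **15**, 3184–3216.

Shrotriya, S. & Neykov, M. (2022), Revisiting Le Cam's equation: exact minimax rates over convex density classes, arXiv:2210.11436.

Yang, Y. & Barron, A. R. (1999), 'Information-theoretic determination of minimax rates of convergence', *Annals of Statistics* **27**, 1564–1599.
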